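\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cory}[theo]{Corollary}
\newtheorem{defn}[theo]{Definition}

\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\QED}{\hfill$\blacksquare$\vspace{4mm}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Impulse Stability of Large Flocks: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A leader and $N$ followers move on a line. Each follower is linearly coupled, in position and velocity alike, to the agent ahead with weight $1-\rho$ and to the agent behind with weight $\rho$. The feedback gains are fixed and stabilizing, and at $t=0$ the leader's velocity jumps from $0$ to $1$. Veerman and Tangerman showed that for $\frac12<\rho<1$ the maximal lag of the last agent is exponential in $N$. We prove this by evaluating a Laplace transform at one positive number. The argument uses no eigenvalues or residues, and gives an explicit bound of the right order for every $N\geq 2$. For the same $\rho$ we also recover their approximate orbit of the last agent, with an error bound uniform in time. Finally we give short proofs of the other known cases of their conjecture: the growth is exponential for $0\leq\rho<\frac12$ and linear for $\rho=\frac12$.
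\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This note concerns the transient that follows when the first of a long row of coupled agents suddenly starts to move. Our purpose is to show by elementary means that an asymmetric coupling makes this transient exponentially large.

The model is that of Veerman and Tangerman \cite{VT}. Let $z_k(t)$ be the displacement of agent $k$ from its place in the formation at rest. For $t\geq0$ the leader's orbit is $z_0(t)=t$. The followers start from $z_k(0)=\dot z_k(0)=0$ and obey
\begin{equation}\label{eq:model}
\begin{aligned}
\ddot z_k&=\Big(f+g\frac{d}{dt}\Big)\big(z_k-(1-\rho)z_{k-1}-\rho z_{k+1}\big)\qquad(1\leq k<N),\\
\ddot z_N&=\Big(f+g\frac{d}{dt}\Big)\big(z_N-z_{N-1}\big).
\end{aligned}
\end{equation}
The \emph{lag} of agent $k$ is $y_k\equiv z_0-z_k$, and the size of the transient is measured by
\[
Z_N^{(j)}\equiv\sup_{t>0}\Big|\frac{d^j}{dt^j}\,y_N(t)\Big|\qquad(j=0,1,2).
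\]

The main result of \cite{VT} is that $Z_N^{(0)}$ grows exponentially in $N$ when $f,g<0$ and $\rho\in(\frac12,1)$. The derivation starts from the spectrum of a tridiagonal matrix \cite{FV} and a closed form of the frequency response \cite{V1}. It computes the residues at all $2N$ poles, compares their sizes, and retains two poles to obtain an approximate orbit. The same paper conjectures exponential growth for every $\rho\neq\frac12$; the symmetric case had been analyzed in \cite{VST}. Veerman's later survey \cite[Theorem 4.2]{V2} records the conjecture as a theorem for $\rho\in(0,1)$, citing also the work of Tangerman, Veerman and Stosic \cite{TVS}. It stresses the difficulty of the proof and asks for new methods. (We have not seen the text of \cite{TVS} and rely on \cite{V2} for this attribution.)

Our proof of the main result consists of Sections \ref{sec:prelim} and \ref{sec:laplace}. When the Laplace variable is a \emph{positive real number}, the transformed equations form a recursion with positive terms, and dropping one term already gives the exponential factor. No inverse transform is needed, since a single value of a Laplace transform bounds the supremum of the function from below. The last two sections are supplements. Section \ref{sec:mode} justifies the approximate orbit, which \cite{VT} states without an error term, and Section \ref{sec:impulse} treats the other values of $\rho$. We neither use nor rederive the residue formula of \cite{VT}, and no proof below depends on a cited result.

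Several ingredients have appeared before. Bounding a transient by a value of its transform in the right half plane is a classical device in control theory; see for example \cite{M}. The product formula (\ref{eq:product}) is in Herman, Martinec, Hur\'ak and \v Sebek \cite{HMHS}, who estimate it factor by factor on the imaginary axis to bound the frequency response for $\rho<\frac12$. Our Theorem \ref{theo:front} moves their estimate off that axis. The spectral bounds in Proposition \ref{prop:spectrum} are known \cite{FV,HB}. Energy arguments for such chains, including geometric weights, are used in \cite{HKA}.

\vskip .2in
\noindent{\bf Notational Conventions:} Throughout, $f<0$, $g<0$ and $N\geq2$. Constants implied by $\mathcal O(\cdot)$ depend only on $f$, $g$ and $\rho$. For $\rho\in(0,1)$ we write
\[
\kappa\equiv\frac{1-\rho}{\rho},
\]
so that $\rho>\frac12$ means $\kappa<1$.

\section{Preliminary Results}\label{sec:prelim}

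In this section we introduce a recursion that runs from the last agent to the leader. Let $\rho\in[0,1)$. Define polynomials $u_N(w),\dots,u_0(w)$, with differences $d_k\equiv u_{k-1}-u_k$, by $u_N=1$ and
\begin{equation}\label{eq:rec}
d_N=wu_N,\qquad (1-\rho)\,d_k=\rho\,d_{k+1}+wu_k\qquad(1\leq k<N).
\end{equation}
We write $D\equiv u_0$.

\begin{prop}\label{prop:positive}
If $\rho\in(0,1)$ and $w>0$, then $D(w)\geq1+\kappa^{1-N}w$.
\end{prop}

\Proof By downward induction, $u_k\geq1$ and $d_k>0$ for all $k$. Dropping the term $wu_k$ gives $d_k\geq d_{k+1}/\kappa$. Hence $D=u_1+d_1\geq1+\kappa^{1-N}w$.
\QED

\section{Laplace Transform and Exponential Growth}\label{sec:laplace}

We now relate $D$ to the lag of the last agent. For $\re\nu>0$ put
\[
Y(\nu)\equiv\int_0^\infty y_N(t)e^{-\nu t}\,dt,\qquad w=w(\nu)\equiv\frac{\nu^2}{|f|+|g|\nu}.
\]

\begin{prop}\label{prop:laplace}
Let $\rho\in[0,1)$ and suppose that $y_N$ is bounded. Then
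\begin{equation}\label{eq:laplace}
D(w)\,\big(1-\nu^2Y(\nu)\big)=1\qquad\text{whenever }\re\nu>0.
\end{equation}
\end{prop}

\Proof Solutions of (\ref{eq:model}) grow at most exponentially, so their Laplace transforms $\hat z_k$ exist for large $\re\nu$. The initial conditions produce no boundary terms, and (\ref{eq:model}) becomes
\[
-w\hat z_k=\hat z_k-(1-\rho)\hat z_{k-1}-\rho\hat z_{k+1},\qquad -w\hat z_N=\hat z_N-\hat z_{N-1}.
\]
These are the relations (\ref{eq:rec}), so $\hat z_0=D(w)\hat z_N$. Since $\hat z_0=\nu^{-2}$ and $\hat z_N=\nu^{-2}-Y$, we obtain (\ref{eq:laplace}) for large $\re\nu$. Its left side is analytic in $\re\nu>0$, so the identity holds throughout that half plane.
\QED

\begin{theo}\label{theo:main}
For $\rho\in(\frac12,1)$ and every $N\geq2$,
\[
Z_N^{(0)}\geq\frac{\kappa^{(1-N)/2}}{2\big(\sqrt{|f|}+|g|\big)}.
\]
\end{theo}

\Proof We may assume that $y_N$ is bounded. Put $\epsilon=\kappa^{(N-1)/2}\leq1$ and $\nu=(\sqrt{|f|}+|g|)\,\epsilon$. Then
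\[
\nu^2=\sqrt{|f|}\,\epsilon\nu+|g|\,\epsilon\nu\geq\epsilon^2\big(|f|+|g|\nu\big).
\]
So $w\geq\epsilon^2$, and Proposition \ref{prop:positive} gives $D(w)\geq2$. By (\ref{eq:laplace}),
\[
\frac12\leq\nu^2Y(\nu)\leq\nu^2\int_0^\infty Z_N^{(0)}e^{-\nu t}\,dt=\nu Z_N^{(0)},
\]
which is the assertion.
\QED

This completes the proof of the main result. The next section shows that the order $\kappa^{-N/2}$ is exact.

\section{The Dominant Mode}\label{sec:mode}

Here we show that for $\rho\in(\frac12,1)$ the lag of the last agent is a single damped oscillation, up to a bounded error. The vector $y=(y_1,\dots,y_N)$ satisfies
\begin{equation}\label{eq:lag}
\ddot y=P(fy+g\dot y),\qquad y(0)=0,\qquad\dot y(0)=\one\equiv(1,\dots,1).
\end{equation}
With the convention $x_0=0$, the matrix $P$ is given by $(Px)_N=x_N-x_{N-1}$ and $(Px)_k=x_k-(1-\rho)x_{k-1}-\rho x_{k+1}$ for $k<N$.

For $\rho\in(0,1)$ and $1\leq k\leq N$, set $c_k=\kappa^{N-k}$ and $m_k=c_k+c_{k+1}$, where $c_{N+1}=0$. Then $m_k(Px)_k=c_k(x_k-x_{k-1})-c_{k+1}(x_{k+1}-x_k)$. In the inner product $\langle x,x'\rangle\equiv\sum m_kx_kx'_k$, summation by parts gives
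\begin{equation}\label{eq:form}
\langle Px,x'\rangle=\sum_{k=1}^Nc_k\,(x_k-x_{k-1})(x'_k-x'_{k-1}).
\end{equation}

\begin{prop}\label{prop:spectrum}
Let $\rho\in[0,1)$ and $\lambda_*\equiv1-2\sqrt{\rho(1-\rho)}$.\\
{\bf i)} The eigenvalues of $P$ are real, $0<\lambda_0\leq\dots\leq\lambda_{N-1}\leq2$, and
\begin{equation}\label{eq:product}
D(w)=\prod_{\ell=0}^{N-1}\Big(1+\frac{w}{\lambda_\ell}\Big).
\end{equation}
{\bf ii)} We have $\lambda_1\geq\lambda_*$. If $\rho\leq\frac12$, then also $\lambda_0\geq\lambda_*$.
\end{prop}

\Proof If $\rho=0$, then $P$ is triangular with unit diagonal and $D=(1+w)^N$. So let $\rho>0$.

i) By (\ref{eq:form}), $P$ is self-adjoint and positive definite. Its absolute row sums are at most $2$. An eigenvector $x$ with eigenvalue $\lambda$ satisfies the relations (\ref{eq:rec}) with $w=-\lambda$, so $x_k=u_k(-\lambda)x_N$ for $0\leq k\leq N$. Thus the eigenvalues are simple, and $D(-\lambda)=0$ for each of them. As $\deg D\leq N$ and $D(0)=1$, this proves (\ref{eq:product}).

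ii) Put $r=\kappa^{-1/2}$ and use $2x_kx_{k-1}\leq rx_k^2+x_{k-1}^2/r$ in (\ref{eq:form}). Since $c_k=(1-\rho)m_k$ and $c_{k+1}=\rho m_k$ for $k<N$, we get
\[
\langle Px,x\rangle\geq\lambda_*\sum_{k<N}m_kx_k^2+(1-r)\,m_Nx_N^2.
\]
On the hyperplane $x_N=0$ the right side equals $\lambda_*\langle x,x\rangle$, so $\lambda_1\geq\lambda_*$ by the min-max principle. If $\rho\leq\frac12$, then $1-r\geq\lambda_*$, and hence $\lambda_0\geq\lambda_*$.
\QED

\begin{cory}\label{cor:lambda}
Let $\rho\in(\frac12,1)$ and $\Lambda\equiv\frac12(1-\kappa)^2\kappa^{N-1}$. Then $\lambda_0=\Lambda+\mathcal O(N\Lambda^2)$ as $N\to\infty$.
\end{cory}

\Proof At $w=0$ all $u_k$ equal $1$. Differentiating (\ref{eq:rec}) there gives $d_N'=1$ and $\kappa d_k'=d_{k+1}'+1+\kappa$, so that $d_k'=(2\kappa^{k-N}-1-\kappa)/(1-\kappa)$. Therefore
\[
\sum_\ell\frac1{\lambda_\ell}=D'(0)=\sum_{k=1}^Nd_k'=\frac1\Lambda+\mathcal O(N).
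\]
The terms with $\ell\geq1$ contribute at most $N/\lambda_*$, so $1/\lambda_0=1/\Lambda+\mathcal O(N)$.
\QED

\begin{theo}\label{theo:orbit}
Let $\rho\in(\frac12,1)$. As $N\to\infty$, uniformly in $t\geq0$,
\begin{equation}\label{eq:orbit}
z_N(t)=t-\frac{e^{\lambda_0gt/2}}{\sqrt{\lambda_0|f|}}\,\sin\big(\sqrt{\lambda_0|f|}\;t\big)+\mathcal O(1).
\end{equation}
The same formula holds with $\Lambda$ in place of $\lambda_0$ and error $\mathcal O(N)$. Moreover,
\[
Z_N^{(0)}=\sqrt{\frac{2}{|f|}}\;\frac{\kappa^{(1-N)/2}}{1-\kappa}+\mathcal O(1).
\]
\end{theo}

\Proof Let $\varphi_\ell$ solve $\ddot\varphi=\lambda_\ell(f\varphi+g\dot\varphi)$ with $\varphi(0)=0$ and $\dot\varphi(0)=1$. The energy $\dot\varphi_\ell^2+\lambda_\ell|f|\varphi_\ell^2$ does not increase, so $|\varphi_\ell|\leq(\lambda_0|f|)^{-1/2}$ for every $\ell$.

Expand $\one=\sum\alpha_\ell v^\ell$ in orthonormal eigenvectors of $P$, and put $\beta_\ell=\alpha_\ell v^\ell_N$. Then $\sum\beta_\ell=1$, and (\ref{eq:lag}) gives $y_N=\sum\beta_\ell\varphi_\ell$. By (\ref{eq:form}),
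\[
\sum_\ell\lambda_\ell\alpha_\ell^2=\langle P\one,\one\rangle=\kappa^{N-1}.
\]
Since $m_N=1$, Parseval's identity for the last coordinate vector reads $\sum_\ell(v_N^\ell)^2=1$. The Cauchy--Schwarz inequality and $\lambda_1\geq\lambda_*$ now give $\sum_{\ell\geq1}|\beta_\ell|\leq(\kappa^{N-1}/\lambda_*)^{1/2}$. Hence, by Corollary \ref{cor:lambda},
\[
|y_N-\varphi_0|=\Big|\sum_{\ell\geq1}\beta_\ell(\varphi_\ell-\varphi_0)\Big|
\leq2\Big(\frac{\kappa^{N-1}}{\lambda_*\lambda_0|f|}\Big)^{1/2}=\mathcal O(1).
\]

For large $N$ the value $\varphi_0(t)$ equals $F(\eta,\Omega)\equiv e^{-\eta t}\sin(\Omega t)/\Omega$, taken at $\eta=\lambda_0|g|/2$ and $\Omega=(\lambda_0|f|-\eta^2)^{1/2}$. Both partial derivatives of $F$ have modulus at most $2te^{-\eta t}/\Omega\leq1/(\eta\Omega)$. This is $\mathcal O(\Lambda^{-3/2})$ as long as $\eta$ and $\Omega^2$ are comparable to $\Lambda$. Replacing $\Omega$ by $\sqrt{\lambda_0|f|}$ moves the point $(\eta,\Omega)$ by $\mathcal O(\Lambda^{3/2})$, which proves (\ref{eq:orbit}). Replacing $\lambda_0$ by $\Lambda$ moves it by a further $\mathcal O(N\Lambda^{3/2})$, which proves the second claim.

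Finally, $|F|\leq1/\Omega$ for all $t$, while $F\geq1/\Omega-\pi\eta/(2\Omega^2)$ at $t=\pi/(2\Omega)$. So $Z_N^{(0)}=1/\Omega+\mathcal O(1)=(\Lambda|f|)^{-1/2}+\mathcal O(1)$.
\QED

Formula (\ref{eq:orbit}) is Corollary 4.2 of \cite{VT} with an error term added. The factor $1-\kappa^2$ printed in that corollary should read $(1-\kappa)^2$, in agreement with Proposition 2.1 and the table of the same paper.

\section{Impulse Stability}\label{sec:impulse}

We conclude with the remaining values of $\rho$, using the notion of stability introduced in \cite{V1,VT}.

\begin{defn}
The system is \emph{impulse stable} if (\ref{eq:lag}) is asymptotically stable for every $N$, and $\limsup_{N\to\infty}\big(Z_N^{(j)}\big)^{1/N}\leq1$ for $j=0,1,2$.
\end{defn}

For $\rho\in[0,1)$ the characteristic polynomial of (\ref{eq:lag}) is the product of the quadratics $\nu^2+\lambda_\ell|g|\nu+\lambda_\ell|f|$. These have positive coefficients, so the system is asymptotically stable. In particular $y_N$ and its derivatives are bounded, and Proposition \ref{prop:laplace} applies.

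\begin{theo}\label{theo:front}
For $\rho\in[0,\frac12)$ there are $C>0$ and $\theta>1$, independent of $N$, such that $Z_N^{(j)}\geq C\theta^N$ for $j=0,1,2$.
\end{theo}

\Proof Take $\nu=\epsilon e^{i\pi/3}$, where $\epsilon>0$ is fixed and so small that
\[
\re\frac1w=-\frac{|f|}{2\epsilon^2}+\frac{|g|}{2\epsilon}\leq-\frac1{\lambda_*}.
\]
Then $\re w<0$ and $|w|^2/\lambda_*\leq-\re w$. For $\lambda\in[\lambda_*,2]$ it follows that
\[
\Big|1+\frac w\lambda\Big|^2=1+\frac1\lambda\Big(2\re w+\frac{|w|^2}{\lambda}\Big)\leq1+\frac{\re w}{2}\leq e^{(\re w)/2}.
\]
Put $\theta=e^{-(\re w)/4}>1$. Proposition \ref{prop:spectrum} gives $|D(w)|\leq\theta^{-N}$, so $|1-\nu^2Y(\nu)|\geq\theta^N$ by (\ref{eq:laplace}). The transforms of $y_N$, $\dot y_N$ and $\ddot y_N$ are $Y$, $\nu Y$ and $\nu^2Y-1$. Their moduli are at most $Z_N^{(j)}/\re\nu$, with $j=0,1,2$ respectively. Hence
\[
Z_N^{(j)}\geq\tfrac12\,\epsilon^{j-1}(\theta^N-1)\geq\tfrac12\,\epsilon^{j-1}(1-\theta^{-1})\,\theta^N,
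\]
as required.
\QED

The case $j=2$ is the statement for which \cite{VT} gives a heuristic argument.

\begin{theo}\label{theo:symmetric}
For $\rho=\frac12$ we have $Z_N^{(1)}+Z_N^{(2)}=\mathcal O(\sqrt N)$ and
\[
\frac{N}{2\big(\sqrt{|f|}+|g|\big)}\leq Z_N^{(0)}\leq N\sqrt{\frac2{|f|}}.
\]
\end{theo}

\Proof For $w>0$, (\ref{eq:rec}) gives $d_k\geq d_{k+1}+2w$, so $D(w)\geq1+N^2w$. The proof of Theorem \ref{theo:main} with $\epsilon=1/N$ then yields the lower bound.

For the upper bounds, note that $c_k=1$ and $1\leq m_k\leq2$ for $1\leq k\leq N$. The energy $\langle\dot y,\dot y\rangle+|f|\langle Py,y\rangle$ has derivative $2g\langle P\dot y,\dot y\rangle\leq0$, so
\[
\sum_{k=1}^N\dot y_k^2+|f|\sum_{k=1}^N(y_k-y_{k-1})^2\leq2N.
\]
The Cauchy--Schwarz inequality applied to $y_N=\sum(y_k-y_{k-1})$ gives the upper bound on $Z_N^{(0)}$. The same display shows that $\dot y_N$ and $\ddot y_N=f(y_N-y_{N-1})+g(\dot y_N-\dot y_{N-1})$ are $\mathcal O(\sqrt N)$.
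\QED

When $\rho=1$ we have $P\one=0$, and asymptotic stability fails. Together with Theorems \ref{theo:main}, \ref{theo:front} and \ref{theo:symmetric}, this gives Conjecture 5.2 of \cite{VT}.

\begin{cory}
For $f,g<0$ and $\rho\in[0,1]$, the system (\ref{eq:model}) is impulse stable exactly when $\rho=\frac12$.
\end{cory}

\end{document}
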